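\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{A\ignorespaces}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Loop}{\operatorname{Loop}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\lambdamin}{\lambda_{\min}}
\newcommand{\Kry}{\mathtt{Krylov}}
\newcommand{\Epoch}{\mathtt{Epoch}}
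\newcommand{\FNK}{\mathtt{FNK}}
\newcommand{\chT}{\mathsf{T}}
\newcommand{\chU}{\mathsf{U}}
\newcommand{\aref}{\hyperref[assu]{A\ref*{assu}}}

\title{Optimal first-order methods for non-convex optimization\\ along non-commuting vector fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimization on a manifold when the algorithm moves along the flows of linear combinations of $d$ vector fields, and observes the exact cost and its derivatives along those fields. This covers complete Riemannian manifolds, but also nonholonomic problems, where the Hessian is not symmetric. Assume that the flows are complete, that the cost is bounded below, and that its gradient and its second (respectively, third) derivative are Lipschitz continuous along the flows. We give a deterministic method which finds an $\epsilon$-approximate first-order critical point in $O(\epsilon^{-7/4})$ (respectively, $O(\epsilon^{-5/3})$) queries. These are the optimal Euclidean rates, and the bounds do not depend on $d$, on Lie brackets or on curvature. Second-order critical points, where the Hessian must be nearly symmetric positive semidefinite, behave differently. For small $\epsilon$ and $d$ large enough in terms of $\epsilon$, their worst-case complexity is $\Theta(d\,\epsilon^{-3/2})$ (respectively, $\Theta(d\,\epsilon^{-4/3})$), even with randomization. The logarithmic dependency on $d$ known from the Riemannian case returns if derivatives along brackets are also observed.
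\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_d$ be smooth vector fields on a manifold $\calM$. For $v\in\reals^d$, let $X_v=\sum_i v_iX_i$, and let $x\cdot v$ be the point reached from $x$ by following $X_v$ for one unit of time. Our problem is
\begin{align}
\min_{x\in\calM} f(x), \tag{P}\label{eq:P}
\end{align}
where the available moves are $x\mapsto x\cdot v$, and a \emph{query} at $x$ returns $f(x)$ and
\begin{align*}
\grad f(x)=\big(X_1f(x),\ldots,X_df(x)\big)\in\reals^d .
\end{align*}
With the coordinate fields of $\reals^d$, this is unconstrained first-order optimization. With the horizontal fields of a frame bundle, it is optimization on a Riemannian manifold by geodesic steps and parallel transport (see Section~\ref{sec:tools}). In general, the fields need not span the directions in which $f$ varies. This happens when we orient a ball by rolling it, or when we grow a quantum circuit from a restricted pool of generators \citep{grimsley2019}.

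If the gradient is Lipschitz continuous, gradient descent reaches $\|\grad f(x)\|\le\epsilon$ in $O(\epsilon^{-2})$ queries, whatever the fields. In Euclidean space, more smoothness allows acceleration: the rate is $\tilde O(\epsilon^{-7/4})$ with a Lipschitz Hessian and $\tilde O(\epsilon^{-5/3})$ with a Lipschitz third derivative \citep{carmon2017}. Randomized methods also escape saddle points at those rates, paying only logarithmic factors in the dimension.

\citet{criscitiello2020} brought the rate $\tilde O(\epsilon^{-7/4})$ to Riemannian manifolds, for both first- and second-order critical points. Their bounds involve the curvature tensor and its covariant derivative. They asked whether acceleration is possible without that dependency, and they conjectured that the rate $\tilde O(\epsilon^{-5/3})$ extends too, perhaps under a further curvature bound. Curvature is one way in which moves can fail to commute. This suggests a broader question:
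\begin{quote}
\emph{Which guarantees of non-convex optimization need the moves to commute, even approximately?}
\end{quote}
For the two guarantees above, we find opposite answers. Acceleration needs no commutativity at all. Escaping saddle points at a nearly dimension-free cost is impossible in general.

The new difficulty is already visible in the Hessian. Define the ordered derivatives
\begin{align*}
\D^kf(x)[v_1,\ldots,v_k]=X_{v_1}\cdots X_{v_k}f(x),
\end{align*}
and define the $d\times d$ matrix $\Hess f(x)$ by $\inner{\Hess f(x)v}{w}=\D^2f(x)[v,w]$. Split it into symmetric and skew-symmetric parts:
\begin{align*}
\Hess f(x)=S(x)+\Omega(x), \qquad \inner{\Omega(x)v}{w}=\tfrac12[X_v,X_w]f(x).
\end{align*}
On a Riemannian manifold, $\Omega=0$ however large the curvature. In~\eqref{eq:P}, $\Omega$ can be as large as $S$, even where the gradient vanishes. The gradient of the pullback $v\mapsto f(x\cdot v)$ then differs from $\grad f(x\cdot v)$ by $\Omega(x)v$ to first order. Thus, a critical point of the pullback need not be useful for~\eqref{eq:P}, and shrinking the neighborhood does not reduce this error in comparison to the Hessian term.

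We use the following assumption. Tensors carry the operator norm, $\epsilon$ and all constants below are positive, and $O(\cdot)$, $\Theta(\cdot)$ hide only universal constants from here on.

\begin{assumption}\label{assu}
Each field $X_v$ is complete. For some $p\in\{2,3\}$, the function $f$ is $p$ times continuously differentiable, and for all $x\in\calM$ and $v\in\reals^d$,
\begin{align*}
\|\grad f(x\cdot v)-\grad f(x)\|\le L\|v\|, \qquad \|\D^pf(x\cdot v)-\D^pf(x)\|\le L_p\|v\|.
\end{align*}
The initial point $x_0$ satisfies $f(x_0)-\inf f\le\Delta$.
\end{assumption}

\subsection*{Main geometry results}

We replace bounds on the geometry with tests on the cost. Each obstacle to a fast Newton step can be converted into a decrease of $f$ along a path with at most four pieces. Moves are composed from left to right, and we write
\begin{align*}
\Loop(x,u,w)=x\cdot u\cdot w\cdot(-u)\cdot(-w).
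\end{align*}

\begin{proposition}\label{prop:geometry}
Assume~\aref. Let $\|u\|,\|w\|\le\ell$, and write $S=S(x)$, $\Omega=\Omega(x)$.
\begin{enumerate}
\item At one of the points $x\cdot(\pm u)$, the cost is at most $f(x)+\frac12\inner{Su}{u}+\frac16L_p\ell^{p+1}$.
\item At one of the points $\Loop(x,u,w)$ and $\Loop(x,-u,-w)$, the cost is at most $f(x)+2\inner{\Omega u}{w}+11L_p\ell^{p+1}$.
\item If $p=3$ and $f(x\cdot au\cdot bw)\ge f(x)-E$ for all $a,b\in\{-1,0,1\}$, then
\begin{align*}
|\D^3f(x)[u,u,w]|&\le \inner{Su}{u}+2\inner{Sw}{w}+4(E+L_3\ell^4),\\
|\D^3f(x)[u,w,w]|&\le 2\inner{Su}{u}+\inner{Sw}{w}+4(E+L_3\ell^4).
\end{align*}
\end{enumerate}
\end{proposition}

The first item is the usual negative curvature step. The second lets us treat the Hessian as nearly symmetric until we see evidence to the contrary. The third is a form of self-concordance which does not require $\D^3f$ to be symmetric.

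\subsection*{Main optimization results}

At a local minimizer, the differential of $f$ vanishes, so $\Hess f$ is symmetric, and it is positive semidefinite. Relaxing these conditions gives the following notions, which are the standard ones when $\Omega=0$.

\begin{definition}
We call $x$ an \emph{$\epsilon$-FOCP} if $\|\grad f(x)\|\le\epsilon$. We call it an \emph{$(\epsilon,\gamma)$-SOCP} if, in addition, $\lambdamin(S(x))\ge-\gamma$ and $\|\Omega(x)\|\le\gamma$.
\end{definition}

Section~\ref{sec:focp} presents the algorithm $\FNK$, for \emph{flow Newton--Krylov}.

\begin{theorem}\label{thm:focp}
Under~\aref, the deterministic algorithm $\FNK$ returns an $\epsilon$-FOCP after
\begin{align*}
O\!\left(1+\frac{\sqrt{L\Delta}}{\epsilon}+\frac{\Delta L^{1/2}L_2^{1/4}}{\epsilon^{7/4}}\right) \text{ if } p=2,
\qquad
O\!\left(1+\frac{\sqrt{L\Delta}}{\epsilon}+\frac{\Delta L^{1/2}L_3^{1/6}}{\epsilon^{5/3}}\right) \text{ if } p=3
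\end{align*}
queries and moves. Its inputs are $x_0$, $\epsilon$ and the radius $r_0=\Delta/\epsilon$. It does not use $p$, $L$ or $L_p$.
\end{theorem}

For small $\epsilon$ and unrestricted dimension, \citet{zhou2026} proves that deterministic methods in Euclidean space need a constant multiple of the last term in each bound. Hence, Theorem~\ref{thm:focp} is optimal up to a universal constant in that regime. Neither randomization nor any fixed higher order of smoothness improves the exponents \citep{zhousugiyama2026,zhang2026a,zhang2026b}.

For second-order points, it is convenient to introduce
\begin{align}\label{eq:scales}
r_\epsilon=\Big(\frac{\epsilon}{L_p}\Big)^{1/p},\qquad \gamma=\frac{\epsilon}{r_\epsilon},\qquad \kappa=\frac{L}{\gamma},\qquad N=\frac{\Delta}{\epsilon r_\epsilon}.
\end{align}
For $p=2$, this gives the customary tolerance $\gamma=\sqrt{L_2\epsilon}$. Both $\kappa$ and $N$ grow as $\epsilon\to0$. Once they exceed one, both bounds in Theorem~\ref{thm:focp} read $O(N\sqrt\kappa)$. In the next two theorems, algorithms know the constants in~\aref.

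\begin{theorem}\label{thm:socp}
Let $p\in\{2,3\}$.
\begin{enumerate}
\item Under~\aref\ with $N,\kappa\ge1$, a deterministic algorithm finds an $(\epsilon,\gamma)$-SOCP in $O(N\sqrt\kappa+Nd)$ queries.
\item There is a universal constant $C$ with the following property. If $\kappa\ge C$ and $d\ge N\ge C$, then there are $d$ vector fields on $\SO(d+1)$ for which every randomized algorithm limited to $Nd/C$ queries fails to return an $(\epsilon,\gamma)$-SOCP with probability more than $1/2$, on some smooth $f$ satisfying~\aref. This holds even if the algorithm knows the fields, queries arbitrary points, and receives one exact product $\Hess f(x)v$ of its choice with each query.
\end{enumerate}
\end{theorem}

Thus, for small $\epsilon$ and $d\ge\max(N,\sqrt\kappa)$, the worst-case complexity is
\begin{align*}
\Theta\big(d\,\Delta L_2^{1/2}\epsilon^{-3/2}\big)\ \text{ if } p=2, \qquad \Theta\big(d\,\Delta L_3^{1/3}\epsilon^{-4/3}\big)\ \text{ if } p=3.
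\end{align*}
In the worst case, one cannot do better than to assemble the whole Hessian at each saddle point. Our last result identifies the missing information.

\begin{theorem}\label{thm:brackets}
Assume~\aref\ with $N,\kappa\ge1$, and assume that each query also returns $\Omega(x)$. For $\delta\in(0,1)$, a randomized algorithm makes $O\big(N\sqrt\kappa\log(2dN\kappa/\delta)\big)$ queries and returns an $\epsilon$-FOCP which is an $(\epsilon,\gamma)$-SOCP with probability at least $1-\delta$.
\end{theorem}

The matrix $\Omega(x)$ is determined by the fields and the full differential of $f$ at $x$. In the Riemannian case, it is zero. So Theorems~\ref{thm:focp} and~\ref{thm:brackets} hold on every complete Riemannian manifold with the usual first-order oracle. This special case settles the question and the conjecture of \citet{criscitiello2020} recalled above, with no curvature assumption.

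\subsection*{Related literature}

The closest work is that of \citet{criscitiello2020}. For sectional curvatures in $[-K,K]$, their bound has $L_2+L\sqrt K$ in place of $L_2$ and six logarithmic factors, and it requires $\epsilon$ to be small in terms of the curvature and its derivative. They also suggest looking at finite differences of gradients inside the cubic regularization method of \citet{agarwal2021}, whose iteration count is curvature free. That suggestion is our starting point. Higher-order Riemannian methods are analyzed by \citet{gutman2026} under regularity assumptions on pullbacks. For smooth geodesically convex problems, curvature can obstruct acceleration \citep{hamilton2021,criscitiello2022}.

We borrow several ideas from the Euclidean literature. Turning a failed hypothesis into descent, and canceling cubic terms by trying both signs, are central in \citet{carmon2017}. Newton methods whose Krylov solver watches for negative curvature are analyzed by \citet{royer2020}. For $p=2$, \citet{li2023} removed the logarithm and \citet{marumo2024} removed the need to know constants. For $p=3$, the bounds of \citet{carmon2017} and \citet{xiong2026} carry a logarithm. For convex functions with a Lipschitz third derivative, \citet{nesterov2021} bounds that derivative by the Hessian, and \citet{doikov2024} exploit this in regularized Newton methods. Item~3 of Proposition~\ref{prop:geometry} plays that role here. Self-concordance on manifolds is studied by \citet{hirai2023}. The randomized test behind Theorem~\ref{thm:brackets} follows \citet{allenzhu2018}.

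Ordered Taylor expansions and commutator loops are classical in control theory \citep{fliess1981,montgomery2002}. Brackets are also used in extremum seeking, to synthesize a gradient direction from function values \citep{durr2013}. Our lower bound uses a chain function in the style of \citet{carmon2020}. It rests on the fact that products with a matrix do not simulate products with its transpose; see \citet{boulle2024} for this phenomenon in another setting.

\section{Calculus along flows}\label{sec:tools}

We begin with three examples, then prove Proposition~\ref{prop:geometry}.

\paragraph{Riemannian and sub-Riemannian manifolds.}
Let $\calN$ be a complete Riemannian manifold of dimension $d$, and let $\calM$ be its bundle of orthonormal frames $e\colon\reals^d\to\mathrm{T}_y\calN$. The flow of the standard horizontal field $X_v$ follows the geodesic with initial velocity $ev$ and parallel transports the frame \citep[Ch.~III]{kobayashi1963}. View a function $f$ on $\calN$ as a function on $\calM$. Then $\D^kf$ is its $k$th covariant derivative written in the frame, and \aref\ consists of the usual Riemannian Lipschitz conditions. Since $\FNK$ only forms linear combinations and inner products of gradients, it can be run by transporting vectors, without storing frames. The same construction applies to the frames of a sub-Riemannian distribution with a metric connection whose geodesics are complete. There, $\Omega$ is nonzero in general.

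\paragraph{Pools of unitary generators.}
Let $\calM$ be the unit sphere of $\mathbb{C}^n$ and $x\cdot v=\exp(\sum_iv_iK_i)x$, where the $K_i$ are skew-Hermitian and $\|\sum_iv_iK_i\|\le a\|v\|$. Let $f(x)=x^*Ax$ with $A$ Hermitian. Then $\|\grad f(x)\|\le\epsilon$ is the stopping rule of \citet{grimsley2019}. Derivatives of $f$ are nested commutators, so $\|\D^kf\|\le(2a)^k\|A\|$. Theorem~\ref{thm:focp} gives $O(1+(a\|A\|/\epsilon)^{5/3})$ exact queries for every pool. The exponent in the corresponding bound for gradient descent is $2$.

\paragraph{Arbitrary affine gradients.}
Let $S_0$ be symmetric and $\Omega_0$ skew-symmetric. On $\reals^d\times\reals$, take $X_v(y,z)=(v,\inner{\Omega_0y}{v})$ and $f(y,z)=z+\inner{g}{y}+\frac12\inner{S_0y}{y}$. Then $\grad f=g+(S_0+\Omega_0)y$. Locally, every affine map is therefore a gradient in our sense. The pullback at the origin is $\inner{g}{v}+\frac12\inner{S_0v}{v}$, which does not involve $\Omega_0$.

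\medskip
Our basic tool is a Taylor formula which keeps the derivatives in the order of the moves. Its proof never exchanges two derivatives. This is why no geometric constant appears.

\begin{lemma}\label{lem:taylor}
Assume~\aref. Let $0\le q\le p$ and $\varphi=X_{w_1}\cdots X_{w_{p-q}}f$, with unit vectors $w_i$. For $v_1,\ldots,v_n\in\reals^d$ and $\ell=\sum_i\|v_i\|$,
\begin{align*}
\bigg|\varphi(x\cdot v_1\cdots v_n)-\sum_{k_1+\cdots+k_n\le q}\frac{X_{v_1}^{k_1}\cdots X_{v_n}^{k_n}\varphi(x)}{k_1!\cdots k_n!}\bigg|\le\frac{L_p\ell^{q+1}}{(q+1)!}.
\end{align*}
\end{lemma}
\begin{proof}
For $n=1$, this is Taylor's theorem for $t\mapsto\varphi(x\cdot tv_1)$, whose $q$th derivative is $L_p\|v_1\|^{q+1}$-Lipschitz. For $n>1$, let $\ell'=\ell-\|v_1\|$. By induction, expanding around $x\cdot v_1$ incurs an error of at most $L_p\ell'^{\,q+1}/(q+1)!$. Expand each resulting term of degree $k$ around $x$, to order $q-k$, using the case $n=1$. By the multinomial theorem, the errors from degree $k$ sum to at most $L_p\ell'^{\,k}\|v_1\|^{q+1-k}/(k!\,(q+1-k)!)$. The binomial theorem concludes.
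\end{proof}

For a unit vector $u$ and $h>0$, two queries provide the central difference
\begin{align*}
y_h(x,u)=\frac{\grad f(x\cdot hu)-\grad f(x\cdot(-hu))}{2h}.
\end{align*}
From \aref\ and Lemma~\ref{lem:taylor} with $q=p-1$, we get
\begin{align}\label{eq:fd}
\|y_h(x,u)\|\le L, \qquad \|y_h(x,u)-\Hess f(x)u\|\le L_ph^{p-1}/p!.
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
We use Lemma~\ref{lem:taylor} with $\varphi=f$. For item~1, average the expansions for $u$ and $-u$. The odd terms cancel.

For item~2, average over the two loops, which again cancels the odd terms. With $(v_1,\ldots,v_4)=(u,w,-u,-w)$, the terms of degree two add up to
\begin{align*}
\frac12\sum_iX_{v_i}^2f+\sum_{i<k}X_{v_i}X_{v_k}f=X_uX_wf-X_wX_uf=2\inner{\Omega u}{w}.
\end{align*}
The remainder is at most $L_p(4\ell)^{p+1}/(p+1)!=\frac{32}{3}L_p\ell^{p+1}$ for both values of $p$.

For item~3, let $e=E+L_3\ell^4$. Let $P(a,b)$ be $e$ plus the cubic expansion of $f(x\cdot au\cdot bw)-f(x)$. On the grid $\{-1,0,1\}^2$, the remainder is at most $L_3(2\ell)^4/24$, so $P\ge0$ there. Moreover,
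\begin{align*}
P(1,b)+P(-1,b)-2P(0,b)=\inner{Su}{u}+b\,\D^3f(x)[u,u,w].
\end{align*}
Subtract the cases $b=\pm1$ and use $P\ge0$:
\begin{align*}
2|\D^3f(x)[u,u,w]|\le\sum_{a,b=\pm1}P(a,b)+2\sum_{b=\pm1}P(0,b)=8e+2\inner{Su}{u}+4\inner{Sw}{w}.
\end{align*}
Exchanging the roles of $a$ and $b$ gives the other inequality.
\end{proof}

\section{A Krylov solver for non-symmetric Hessians}\label{sec:krylov}

The subroutine $\Kry$ attempts to solve $(\Hess f(x)+\mu I)s=-\grad f(x)$. It is GMRES \citep{saad1986} with finite differences and two safeguards. If the projected Hessian has a significantly negative direction, it returns that direction. If the projected Hessian is significantly non-symmetric, it returns a pair of directions which exhibits this.

\begin{algorithm}[ht]
\caption{$\Kry(x,\mu,\xi)$ with $g=\grad f(x)\ne0$ and $\mu\ge100\xi>0$}
\begin{algorithmic}[1]
\State $q_1=g/\|g\|$
\For{$k=1,2,\ldots$}
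\State $y_k=y_{1/k}(x,q_k)$, \ $Q=[q_1\cdots q_k]$, \ $Y=[y_1\cdots y_k]$
\State $B=Q^\top Y$, \ $B_+=(B+B^\top)/2$, \ $B_-=(B-B^\top)/2$
\If{$\inner{B_+a}{a}<-\xi$ for some unit vector $a$}
\State \Return the \emph{direction} $u=Qa$
\ElsIf{$\inner{B_-a}{b}<-\xi$ for some unit vectors $a,b$}
\State \Return the \emph{pair} $(u,w)=(Qa,Qb)$
\EndIf
\State Let $z\in\reals^k$ minimize $\|g+Yz+\mu Qz\|$
\If{$\|g+Yz+\mu Qz\|\le7\xi\|z\|$}
\State \Return the \emph{step} $s=Qz$, with $\lambda=\inner{(B+\mu I)z}{z}^{1/2}$
\EndIf
\State Orthonormalize $y_k$ against $q_1,\ldots,q_k$ to get $q_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

The orthonormalization is well defined. Indeed, if neither safeguard triggers, then $B+\mu I$ is invertible. If also $y_k$ lies in the range of $Q$, then $Y=QB$ and the residual is zero.

The first lemma says that the safeguards are enough to secure the square-root iteration count familiar from symmetric problems. It holds even if the finite differences are inaccurate, which later allows us to run without knowing $L_p$. Both lemmas are proved in Appendix~\ref{app:krylov}.

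\begin{lemma}[Cost]\label{lem:krylovcost}
Under~\aref, $\Kry(x,\mu,\xi)$ stops within $1+\sqrt{(L+\mu)/\xi}$ iterations.
\end{lemma}

\begin{lemma}[Output]\label{lem:krylovout}
Assume~\aref, and let $\eta=\xi/\mu$. If $\Kry(x,\mu,\xi)$ returns a step, then $\lambda>0$ and
\begin{align}\label{eq:K1}
\|s\|^2\le\frac{\lambda^2}{(1-\eta)\mu},\qquad \inner{g}{s}\le-(1-8\eta)\lambda^2,\qquad \|g\|\le(L+\mu+9\xi)\|s\|.
\end{align}
If moreover $L_p\le\xi/10$, then a returned direction satisfies $\inner{S(x)u}{u}\le-0.9\xi$, a returned pair satisfies $\inner{\Omega(x)u}{w}\le-0.9\xi$, and a returned step satisfies
\begin{align}\label{eq:K2}
\inner{S(x)s}{s}\le\lambda^2,\qquad \|g+\Hess f(x)s\|\le(1+8\eta)\mu\|s\|.
\end{align}
\end{lemma}

The condition on $L_p$ is meant for rescaled problems, which we describe next.

\section{First-order critical points}\label{sec:focp}

$\FNK$ maintains a point $x$ and a radius $r$, and repeatedly calls $\Epoch(x,r)$. Let $G=\|\grad f(x)\|$. The epoch runs on the rescaled problem with fields $rX_i$ and cost $f/(Gr)$. In these units, the gradient at $x$ has norm one, and $L$ and $L_p$ become
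\begin{align*}
\Lambda=\frac{Lr}{G} \qquad\text{and}\qquad \sigma=\frac{L_pr^p}{G}.
\end{align*}
Fix $\theta=1/100$. To \emph{probe} a point $y$ means to evaluate the rescaled cost at $y$ and, if it is at least $\theta^2/4$ below the cost at $x$, to end the epoch immediately with output $(y,\mathtt{descent})$.

\begin{algorithm}[ht]
\caption{$\FNK(x_0,\epsilon,r_0)$}
\begin{algorithmic}[1]
\State $x\gets x_0$, \ $r\gets r_0$
\While{$\|\grad f(x)\|>\epsilon$}
\State $(x,\mathtt{status})\gets\Epoch(x,r)$
\State \textbf{if} $\mathtt{status}=\mathtt{failure}$ \textbf{then} $r\gets r/2$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Epoch(x,r)$, written in rescaled units, with local iterates $x_0=x,x_1,\ldots$}
\begin{algorithmic}[1]
\State Probe $x\cdot(-\grad f(x))$ \label{line:gd}
\For{$j=0,1,\ldots$}
\State Call $\Kry(x_j,4^j,2^j\theta)$
\If{it returns a direction $u$}
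\State Probe $x_j\cdot u$ and $x_j\cdot(-u)$, then \Return $(x,\mathtt{failure})$
\ElsIf{it returns a pair $(u,w)$}
\State Probe $\Loop(x_j,u,w)$ and $\Loop(x_j,-u,-w)$, then \Return $(x,\mathtt{failure})$
\EndIf
\State Let $(s_j,\lambda_j)$ be the returned step, $u_j=s_j/\lambda_j$ and $x_{j+1}=x_j\cdot s_j$
\State Probe $x_j\cdot(-u_j)$ and $x_j\cdot\theta u_j$ \label{line:line}
\State \textbf{if} $j\ge1$ \textbf{then} probe $x_{j-1}\cdot au_{j-1}\cdot bu_j$ for all $a,b\in\{-1,0,1\}$ \label{line:grid}
\State \textbf{if} $2^j\lambda_j>2\theta$ \textbf{or} $f(x_{j+1})>f(x_j)$ \textbf{then} \Return $(x,\mathtt{failure})$ \label{line:check}
\State \textbf{if} $\|\grad f(x_{j+1})\|\le1/2$ \textbf{then} \Return $(x_{j+1},\mathtt{halving})$
\EndFor
\end{algorithmic}
\end{algorithm}

The loop is needed for $p=3$. A Newton step of the length we can afford may greatly increase the gradient, through the term $\frac12\D^3f[s,s,\cdot]$. Unless a probe succeeds, item~3 of Proposition~\ref{prop:geometry} shows that a much shorter Newton step corrects this term. We can therefore quadruple the regularization at each step. The linear systems become cheaper geometrically, so that no logarithm appears.

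Theorem~\ref{thm:focp} follows from a more precise statement, which allows other initial radii.

\begin{theorem}\label{thm:master}
Assume~\aref\ and $r_0\ge\epsilon/(2L)$. Then $\FNK(x_0,\epsilon,r_0)$ returns an $\epsilon$-FOCP $\bar x$ with $f(\bar x)\le f(x_0)$, and the number of queries and moves is
\begin{align*}
O\!\left(\sqrt{\frac{Lr_0}{\epsilon}}+\frac{(f(x_0)-f(\bar x))\sqrt L}{\epsilon^{3/2}\sqrt{\min(r_0,r_\epsilon)}}\right).
\end{align*}
\end{theorem}
\begin{proof}
We use Propositions~\ref{prop:cost} and~\ref{prop:nofail} below. An epoch can only fail if $\Lambda>1$ and $\sigma>10^{-3}$. Since $G>\epsilon$, this requires $r>\epsilon/L$ and $r>10^{-3/p}r_\epsilon$. Hence, throughout the run,
\begin{align*}
r\ge\epsilon/(2L)\qquad\text{and}\qquad r\ge\min(r_0,r_\epsilon/64).
\end{align*}
No epoch increases $f$. A descent lowers it by at least $\theta^2\epsilon r/4$ in the original units. There are thus finitely many failures and descents, and finitely many halvings between them. The algorithm terminates.

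Split the run into \emph{rounds}, each made of zero or more halvings followed by a descent, a failure or termination. Within a round, $r$ is constant, and the values of $G$ decrease geometrically while remaining above $\epsilon$. A halving has $\Lambda>1$, so it costs $O(\sqrt{Lr/G})$. A descent or failure costs $O(1+\sqrt{Lr/\epsilon})=O(\sqrt{Lr/\epsilon})$. The whole round therefore costs $O(\sqrt{Lr/\epsilon})$.

The rounds ending in failure have radii $r_0,r_0/2,\ldots$ Together with the final round, they cost $O(\sqrt{Lr_0/\epsilon})$. Every other round costs $O(L^{1/2}\epsilon^{-3/2}r^{-1/2})$ per unit decrease of $f$. Summing gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:focp}]
If $x_0$ is an $\epsilon$-FOCP, one query suffices. Otherwise, the move $-\grad f(x_0)/L$ lowers $f$ by more than $\epsilon^2/(2L)$, so $r_0=\Delta/\epsilon\ge\epsilon/(2L)$. Apply Theorem~\ref{thm:master} with $\min(r_0,r_\epsilon)^{-1/2}\le r_0^{-1/2}+r_\epsilon^{-1/2}$.
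\end{proof}

It remains to analyze one epoch. We work in rescaled units and write $g_j=\grad f(x_j)$ and $\eta_j=2^{-j}\theta$. By~\eqref{eq:K1},
\begin{align}\label{eq:uj}
\|u_j\|\le\frac{2^{-j}}{\sqrt{1-\eta_j}}\le1.01\cdot2^{-j},\qquad -\inner{g_j}{u_j}\ge(1-8\eta_j)\lambda_j.
\end{align}

\begin{proposition}\label{prop:cost}
If $\Lambda\le1$, the epoch returns $\mathtt{descent}$ at line~\ref{line:gd}. Otherwise, it ends after $O(\sqrt\Lambda)$ queries and moves.
\end{proposition}
\begin{proof}
The first probe lowers the cost by at least $1-\Lambda/2$, which proves the first claim. Let $\Lambda>1$. If iteration $j$ gets past line~\ref{line:check}, then $\|s_j\|=\lambda_j\|u_j\|\le0.0202\cdot4^{-j}$. By~\eqref{eq:K1},
\begin{align*}
\tfrac12<\|g_j\|\le0.0202\,(4^{-j}\Lambda+1.09),
\end{align*}
so $4^{j+1}<\Lambda$. Thus, every iteration which starts has $4^j<\Lambda$. By Lemma~\ref{lem:krylovcost}, it costs $O(\sqrt{\Lambda/2^j})$, probes included. These costs sum to $O(\sqrt\Lambda)$.
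\end{proof}

\begin{proposition}\label{prop:nofail}
If $\sigma\le10^{-3}$, the epoch does not return $\mathtt{failure}$.
\end{proposition}
\begin{proof}
All of Lemma~\ref{lem:krylovout} applies, since $\sigma\le2^j\theta/10$. Owing to line~\ref{line:check}, $f(x_i)\le f(x)$ for every iteration $i$ which starts. Hence, an unsuccessful probe at $y$ shows that $f(y)>f(x_i)-\theta^2/4$ for all such $i$. For $p=2$, all terms containing $\D^3f$ below are to be read as zero.

\emph{Step 1: directions and pairs.} Apply Proposition~\ref{prop:geometry} with $\ell=1$. If $\Kry$ returns a direction, one probe changes the cost by at most $-0.45\theta+\sigma/6$ relative to $f(x_j)$. If it returns a pair, one probe changes it by at most $-1.8\theta+11\sigma$. Both numbers are below $-\theta^2/4$, so that probe succeeds.

\emph{Step 2: if the probes of line~\ref{line:line} are unsuccessful, then $\lambda_j<\theta$ and $f(x_{j+1})\le f(x_j)$.} Let $\phi(a)=f(x_j\cdot au_j)-f(x_j)$. For $|a|\le1$, Lemma~\ref{lem:taylor} gives
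\begin{align*}
\phi(a)\le-c_1a+c_2a^2+c_3a^3+\sigma|a|^3/5,
\end{align*}
where $c_1\ge0.92\lambda_j$ by~\eqref{eq:uj} and $c_2\le1/2$ by~\eqref{eq:K2}. Since $\phi(-1)>-\theta^2/4$, we have $c_3+\sigma/5\le c_1+1$. For $0\le a\le\min(\lambda_j,\theta)$, it follows that
\begin{align*}
\phi(a)\le-c_1a(1-a^2)+a^2/2+a^3\le-a^2/4.
\end{align*}
If $\lambda_j\ge\theta$, the probe at $a=\theta$ would succeed. So $\lambda_j<\theta$, and $a=\lambda_j$ gives $f(x_{j+1})\le f(x_j)$.

\emph{Step 3: the third derivative.} Suppose iteration $j+1$ reaches line~\ref{line:check}. Write $u=u_j$, $w=u_{j+1}$ and $T=\D^3f(x_j)$. We claim that
\begin{align}\label{eq:Tbound}
|T[u,u,w]|\le3.1.
\end{align}
Only $p=3$ needs an argument. Let $\alpha=\inner{S(x_j)w}{w}$. By~\eqref{eq:K2}, we know that $\inner{S(x_j)u}{u}\le1$ and $\inner{S(x_{j+1})w}{w}\le1$. The probes of line~\ref{line:grid} were unsuccessful, so item~3 of Proposition~\ref{prop:geometry} applies at $x_j$ with $E=\theta^2/4$ and $\ell=1.01$. It gives
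\begin{align*}
|T[u,u,w]|\le1.005+2\alpha,\qquad |T[u,w,w]|\le2.005+\alpha.
\end{align*}
Now expand $X_w^2f$ from $x_j$ to $x_{j+1}=x_j\cdot\lambda_ju$ with Lemma~\ref{lem:taylor}:
\begin{align*}
\alpha\le1+\lambda_j|T[u,w,w]|+\sigma\le1.001+\theta(2.005+\alpha).
\end{align*}
Hence $\alpha\le1.04$, and~\eqref{eq:Tbound} follows.

\emph{Step 4: the steps shrink.} In the same situation, expand $X_wf$ from $x_j$ to $x_{j+1}$. The remainder is at most $\sigma\|s_j\|^p\|w\|/p!\le\sigma\lambda_j^2$. With \eqref{eq:K2}, \eqref{eq:uj}, \eqref{eq:Tbound} and $\eta_{j+1}=\eta_j/2$, we obtain
\begin{align*}
(1-4\eta_j)\lambda_{j+1}\le-\inner{g_{j+1}}{w}
&\le\|g_j+\Hess f(x_j)s_j\|\,\|w\|+\tfrac12\lambda_j^2|T[u,u,w]|+\sigma\lambda_j^2\\
&\le\frac{1+8\eta_j}{1-\eta_j}\cdot\frac{\lambda_j}{2}+1.6\lambda_j^2.
\end{align*}
Iteration $j$ got past line~\ref{line:check}, so $\lambda_j\le2\eta_j$. Since $\eta_j\le0.01$,
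\begin{align*}
\frac{2\lambda_{j+1}}{\lambda_j}\le\frac{1+9.1\eta_j+6.4\eta_j}{1-4\eta_j}\le1+21\eta_j.
\end{align*}
We have $\lambda_0<\theta$ by Step~2, and $\sum_j\eta_j=0.02$. Therefore, $2^j\lambda_j\le e^{0.42}\theta<2\theta$ whenever iteration $j$ reaches line~\ref{line:check}. Together with Step~2, this shows that line~\ref{line:check} never reports a failure.
\end{proof}

\section{Second-order critical points}\label{sec:socp}

We return to the original units and the parameters in~\eqref{eq:scales}.

\subsection*{Upper bounds}

Both algorithms alternate between $\FNK$ and a test of the Hessian. The randomized test relies on the following lemma, proved in Appendix~\ref{app:socp}.

\begin{lemma}\label{lem:random}
Assume~\aref\ and $\kappa\ge1$. Given $x$, $\Omega(x)$ and $\delta'\in(0,1)$, a randomized procedure makes $O(\sqrt\kappa\log(2d\kappa/\delta'))$ queries and outputs a unit vector $u$. If $\lambdamin(S(x))<-\gamma$, then $\inner{S(x)u}{u}\le-\gamma/4$ with probability at least $1-\delta'$.
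\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:socp}, item 1, and of Theorem~\ref{thm:brackets}]
A \emph{witness} at $x$ is a unit vector with $\inner{S(x)u}{u}\le-\gamma/4$, or a pair of unit vectors with $\inner{\Omega(x)u}{w}\le-\gamma/4$. Scale a witness to length $\ell=r_\epsilon/100$. Since $L_p\ell^{p+1}\le\gamma\ell^2/100$, Proposition~\ref{prop:geometry} turns it into a decrease of at least $\gamma\ell^2/10=10^{-5}\epsilon r_\epsilon$, using two queries.

Run $\FNK$ with $r_0=r_\epsilon$, and search for a witness at its output $x$. If the search leads to that decrease, start again from the new point. Otherwise, return $x$. There are at most $1+10^5N$ runs. By Theorem~\ref{thm:master}, a run which lowers $f$ by $\Delta'$ costs $O(\sqrt\kappa\,(1+\Delta'/(\epsilon r_\epsilon)))$. All runs together thus cost $O(N\sqrt\kappa)$.

For Theorem~\ref{thm:socp}, form the matrix with columns $y_h(x,e_i)$, where $h=r_\epsilon/(4\sqrt d)$. This takes $2d$ queries. By~\eqref{eq:fd}, the matrix is within $\gamma/8$ of $\Hess f(x)$. If its symmetric part has an eigenvalue below $-\gamma/2$, or its skew-symmetric part has norm above $\gamma/2$, we get a witness. Otherwise, $x$ is an $(\epsilon,\gamma)$-SOCP.

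For Theorem~\ref{thm:brackets}, we have a witness whenever $\|\Omega(x)\|>\gamma$. Otherwise, try the vector from Lemma~\ref{lem:random} with $\delta'=\delta/(1+10^5N)$. A union bound over the runs concludes.
\end{proof}

\subsection*{Lower bound}

Let $e_0,\ldots,e_d$ be the standard basis of $\reals^{d+1}$, and identify $\reals^d$ with $e_0^\perp$. On $\SO(d+1)$, define
\begin{align}\label{eq:rolling}
X_v(U)=UA_v,\qquad A_v=ve_0^\top-e_0v^\top.
\end{align}
These fields describe a ball rolling without slipping or twisting. They are also the horizontal fields of the oriented frame bundle of the sphere. If $f$ depends on $Ue_0$ only, we are in the Riemannian case and Theorem~\ref{thm:brackets} applies. Our costs depend on the other columns.

Fix a smooth nondecreasing function $\psi$ which is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $m\le d$ and orthonormal vectors $a=(a_1,\ldots,a_m)$ in $\reals^{d+1}$, let
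\begin{align}\label{eq:hard}
f_a(U)=F(t(U)),\qquad t_i(U)=\inner{a_i}{Ue_i},\qquad F(t)=-\sum_{i=1}^m\psi(t_{i-1})(2+t_i),
\end{align}
with the convention $t_0=1$. Setting $b_i(U)=\inner{a_i}{Ue_0}$, we have
\begin{align}\label{eq:tb}
X_vt_i=-v_ib_i,\qquad X_vb_i=\inner{a_i}{Uv}.
\end{align}
The gradient of $t_i$ is thus a multiple of the known vector $e_i$. It reveals a single number about $a_i$. The next two lemmas, proved in Appendix~\ref{app:socp}, show that an algorithm must learn the $a_i$ one after the other, and that each takes on the order of $d$ queries.

\begin{lemma}\label{lem:landscape}
There are universal constants $C_0\ge1$ and $c_0\in(0,1]$ such that $-3m\le f_a\le0$, $\|\D^kf_a\|\le C_0$ for $1\le k\le4$, and no point $U$ with $t_m(U)<1/2$ is a $(c_0,c_0)$-SOCP of $f_a$.
\end{lemma}

\begin{lemma}\label{lem:hiding}
Let $d$ exceed a suitable universal constant, and let $m\le d/2$. Draw $a$ uniformly among orthonormal $m$-tuples. Suppose an algorithm makes fewer than $m\lfloor d/400\rfloor$ queries $(U,v)$, each answered with $f_a(U)$, $\grad f_a(U)$ and $\Hess f_a(U)v$. Then its output satisfies $t_m<1/4$ with probability more than $1/2$.
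\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:socp}, item 2]
Let $\omega=C_0/c_0$ and $R=\omega r_\epsilon$. Use the fields $X_v/R$ and the costs $f=(\gamma R^2/c_0)f_a$, with $m=\lfloor c_0N/(3\omega^2)\rfloor$. For $C$ large enough, $1\le m\le d/2$ and $m$ is at least a constant multiple of $N$.

We check~\aref. The range of $f$ has length at most $3m\omega^2\epsilon r_\epsilon/c_0\le\Delta$. With respect to the scaled fields, $\|\D^kf\|\le\omega\gamma R^{2-k}$. For $k=2$, this is at most $L$ once $\kappa\ge\omega$. For $k=p+1$, it equals $\omega^{2-p}L_p\le L_p$.

An $(\epsilon,\gamma)$-SOCP of the scaled problem is a $(c_0/\omega,c_0)$-SOCP of $f_a$. By Lemma~\ref{lem:landscape}, it has $t_m\ge1/2$. For $C$ large enough, $Nd/C<m\lfloor d/400\rfloor$. Lemma~\ref{lem:hiding} then shows that the algorithm fails with probability more than $1/2$ on average over $a$, and hence for some $a$.
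\end{proof}

\section{Discussion of the main results}

\subsection*{About geometric results}

\citet{criscitiello2020} observe that, by the Ricci identity, a Lipschitz Hessian bounds the action of curvature on the gradient. Loops give a related statement at the next order. It shows that Riemannian problems are much closer to commutative ones than the general problem~\eqref{eq:P} is.

\begin{proposition}
On a complete Riemannian manifold with curvature endomorphism $\mathrm{R}$, let $f$ have $L_3$-Lipschitz third covariant derivative. For all unit tangent vectors $u,w$ at any point,
\begin{align*}
\|\mathrm{R}(u,w)\grad f\|^3\le768\,L_3^2\,\|\grad f\|.
\end{align*}
\end{proposition}
\begin{proof}
On the frame bundle, $[X_u,X_w]\grad f$ represents $\mathrm{R}(u,w)\grad f$, so it is orthogonal to $\grad f$ everywhere. Let $z$ and $g$ be the values of these two vectors at $x$. Assume $z\ne0$, and set $\ell=\|z\|/(32L_3)$. Lemma~\ref{lem:taylor} uses only completeness and the constant $L_3$. It shows that the values at $\Loop(x,\ell u,\ell w)$ are $z+e$ and $g+\ell^2z+e'$, where $\|e\|\le8L_3\ell=\|z\|/4$ and $\|e'\|\le L_3(4\ell)^3/6=\ell^2\|z\|/3$. Orthogonality at both points gives
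\begin{align*}
0=\inner{z+e}{g+\ell^2z+e'}\ge\big(1-\tfrac14-\tfrac5{12}\big)\ell^2\|z\|^2-\tfrac14\|z\|\|g\|.
\end{align*}
Substitute the value of $\ell$ to conclude.
\end{proof}

Thus, where the gradient has norm of order $\epsilon$, the Riemannian third derivative is symmetric up to $O(L_3r_\epsilon)$. This is no more than it may vary over one step. In the general problem, no such bound holds even for the Hessian, and near-symmetry has to be tested.

\subsection*{About optimization results}

The factor $d$ in Theorem~\ref{thm:socp} does not come only from the requirement $\|\Omega\|\le\gamma$. Take $m=1$ in~\eqref{eq:hard}, so that the cost is affine in $U$. By~\eqref{eq:tb}, $\|\grad f_a\|=|b_1|$ and, for $d\ge2$, $\lambdamin(S)=\frac12\big(t_1-\sqrt{1-b_1^2}\big)$. By Lemma~\ref{lem:hiding}, it takes on the order of $d$ queries just to find a point with $\|\grad f_a\|\le1/4$ and $\lambdamin(S)\ge-1/3$. Our proof of the full bound $Nd$ does use the condition on $\Omega$. It also lets the radius $R$ of the ball depend on $\epsilon$.

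Our bounds count exact queries and exact flows. They do not count the linear algebra in $\Kry$, which stores its basis. On Riemannian manifolds, we use the exponential map and parallel transport. By comparison, \citet{criscitiello2020} differentiate the exponential map, and they also allow other retractions with regular pullbacks.

\section{Conclusions and perspectives}

Under~\aref, first-order critical points can be found along arbitrary vector fields at the optimal Euclidean rates. For second-order critical points, non-commutativity raises the worst-case dependency on dimension from logarithmic to linear, and observing the derivatives along brackets removes that penalty.

Several questions remain. We do not know whether the lower bound $Nd$ persists when $d$ is much smaller than $N$. If brackets of length $k>2$ are needed to span the tangent spaces, true criticality involves all of them, and the right power of $d$ is unknown. Finally, the quantum example calls for a version of Theorem~\ref{thm:focp} with noisy queries and approximate flows.

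\appendix

\section{Proofs from Section~\ref{sec:krylov} about the Krylov solver}\label{app:krylov}

Let $\chT_k$ and $\chU_k$ be the Chebyshev polynomials of the first and second kind. We need a standard stability property of their recurrence; see \citet{musco2018} for related estimates.

\begin{lemma}\label{lem:cheb}
Let $W$ be symmetric with $\|W\|\le\cosh\alpha$, $\alpha\ge0$. Suppose that $z_1=Wz_0+\varepsilon_0$ and $z_{k+1}=2(Wz_k+\varepsilon_k)-z_{k-1}$ for $1\le k<n$, where $\|\varepsilon_k\|\le\beta\|z_k\|$ and $\beta n^2\le1/2$. Then
\begin{align*}
\|z_n-\chT_n(W)z_0\|\le2\beta n^2e^{n\alpha}\|z_0\|.
\end{align*}
\end{lemma}
\begin{proof}
By induction, $z_k-\chT_k(W)z_0=\chU_{k-1}(W)\varepsilon_0+2\sum_{i=1}^{k-1}\chU_{k-1-i}(W)\varepsilon_i$. Also, $\|\chT_k(W)\|\le e^{k\alpha}$ and $\|\chU_k(W)\|\le(k+1)e^{k\alpha}$. With $Z=\max_{k\le n}e^{-k\alpha}\|z_k\|$, this yields $\|z_k-\chT_k(W)z_0\|\le\beta k^2e^{k\alpha}Z$. Hence $Z\le\|z_0\|+Z/2$, and the claim follows.
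\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:krylovcost}]
Suppose iteration $n$ is reached and neither safeguard triggers. Its matrix $B$ then satisfies $B_+\succeq-\xi I$ and $\|B_-\|\le\xi$. It is upper Hessenberg, because $y_k\in\operatorname{span}(q_1,\ldots,q_{k+1})$ for $k<n$. We claim that
\begin{align}\label{eq:claim}
4\xi n^2<\|B_+\|+\mu.
\end{align}
Assume the contrary. Then $n\ge5$, since $\mu\ge100\xi$. Let $A=B+\mu I$. The matrix $I-A/(2\xi n^2)$ is a symmetric matrix of norm at most $1$, plus a perturbation of norm at most $1/(2n^2)$. By Lemma~\ref{lem:cheb} with $\alpha=0$, its image under $\chT_n$ has norm at most $2$. Therefore, the polynomial
\begin{align*}
\phi(t)=2\xi\Big(1-\chT_n\Big(1-\frac{t}{2\xi n^2}\Big)\Big)
\end{align*}
satisfies $\|\phi(A)\|\le6\xi$. Since $\phi(0)=0$ and $\phi'(0)=1$, we can write $\phi(t)=t-t^2\pi(t)$ with $\deg\pi\le n-2$.

Identify $\reals^{n-1}$ with the vectors of $\reals^n$ whose last entry is zero. At iteration $n-1$, the residual of $z\in\reals^{n-1}$ has norm $\|A(z-z^*)\|$, where $z^*=-\|g\|A^{-1}e_1$. The vector $z'=-\|g\|\pi(A)e_1$ lies in $\reals^{n-1}$ because $A$ is Hessenberg, and $A(z'-z^*)=-\phi(A)z^*$. So the minimizer $z$ at iteration $n-1$ has residual norm $\varrho\le6\xi\|z^*\|$. On the other hand, $\varrho\ge(\mu-\xi)\|z-z^*\|\ge99\xi\|z-z^*\|$. Together, these give $\varrho\le6\xi\|z\|+\frac{6}{99}\varrho$, hence $\varrho\le7\xi\|z\|$. The algorithm would have stopped at iteration $n-1$. This proves~\eqref{eq:claim}.

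To bound $\|B_+\|$, let $J$ be the symmetric matrix which agrees with $B$ on and below the diagonal. It is tridiagonal, with entries bounded by $L$ owing to~\eqref{eq:fd}. The entries of $B_+-J$ and of $B_-$ agree up to sign. Thus,
\begin{align*}
\|B_+\|\le\|J\|+\|B_-\|_{\mathrm F}\le3L+\sqrt n\,\xi\le 3L+n^2\xi.
\end{align*}
With~\eqref{eq:claim}, we get $n^2<(L+\mu)/\xi$. Every iteration except possibly the last obeys this bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:krylovout}]
Suppose a step is returned, and let $\rho=g+Yz+\mu s$. We have $\|\rho\|\le7\xi\|s\|$ and $\|s\|=\|z\|$. Since $g\ne0$, we have $z\ne0$. The first safeguard gives $\lambda^2\ge(\mu-\xi)\|s\|^2>0$. Next,
\begin{align*}
\inner{g}{s}+\lambda^2=\inner{\rho}{s}\le7\xi\|s\|^2\le8\eta\lambda^2.
\end{align*}
Finally, $\inner{q_1}{\rho}=\|g\|+\inner{B^\top e_1}{z}+\mu z_1$, and $\|B^\top e_1\|\le\|Be_1\|+2\|B_-\|\le L+2\xi$. This proves~\eqref{eq:K1}.

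Now let $H=\Hess f(x)$ and $L_p\le\xi/10$. By~\eqref{eq:fd}, the $k$th column of $Y-HQ$ has norm at most $L_p/(2k)$. Summing squares gives $\|Y-HQ\|\le L_p\le\xi/10$. Hence, $B_+$ and $B_-$ are within $\xi/10$ of $Q^\top S(x)Q$ and $Q^\top\Omega(x)Q$, respectively. This gives the claims about directions and pairs, and the first part of~\eqref{eq:K2}. The second part follows from $g+Hs=\rho-\mu s-(Y-HQ)z$.
\end{proof}

\section{Proofs from Section~\ref{sec:socp} about second-order points}\label{app:socp}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $S=S(x)$ and $W=I-(S+\frac\gamma2I)/L$, and set
\begin{align*}
\zeta=\frac{\delta'}{\sqrt d},\qquad\tau=\frac{\zeta}{32\sqrt\kappa},\qquad n=\big\lceil\sqrt{2\kappa}\log(1/\tau)\big\rceil,\qquad h=\frac{\tau r_\epsilon}{2n^2}.
\end{align*}
Draw $z_0$ uniformly on the unit sphere. Run $n$ steps of the Chebyshev recurrence for $W$, replacing each product $Sz$, $z\ne0$, with $\|z\|y_h(x,z/\|z\|)-\Omega(x)z$. By~\eqref{eq:fd} and $\gamma\le L$, Lemma~\ref{lem:cheb} applies with $\beta=\tau/(2n^2)$. Output $u=z_n/\|z_n\|$, or any unit vector if $z_n=0$.

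Suppose $\lambdamin(S)<-\gamma$. Since $\|S\|\le L$, all eigenvalues of $W$ are at least $-1/2$. The largest one is $\|W\|=\cosh\alpha\ge1+1/(2\kappa)$. This implies $\alpha\ge1/\sqrt{2\kappa}$, so $e^{-n\alpha}\le\tau$. With probability at least $1-\zeta\sqrt d=1-\delta'$, the component of $z_0$ along a fixed top eigenvector of $W$ has size at least $\zeta$. In that event,
\begin{align*}
\|z_n\|\ge(\zeta/2-\tau)e^{n\alpha}\ge\zeta e^{n\alpha}/4.
\end{align*}
Let $P$ project onto the eigenvectors of $S$ with eigenvalue at least $-\gamma/2$. On the range of $P$, the spectrum of $W$ lies in $[-1,1]$. Hence $\|Pz_n\|\le1+\tau e^{n\alpha}\le2\tau e^{n\alpha}$, and $\|Pu\|\le1/(4\sqrt\kappa)$. Therefore,
\begin{align*}
\inner{Su}{u}\le-\frac\gamma2+\Big(L+\frac\gamma2\Big)\frac{1}{16\kappa}\le-\frac\gamma4. &\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:landscape}]
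The bound on $f_a$ holds because $|t_i|\le1$. For unit vectors $v^1,\ldots,v^k$,
\begin{align*}
X_{v^1}\cdots X_{v^k}t_i=-v^k_i\,\inner{a_i}{UA_{v^1}\cdots A_{v^{k-1}}e_0}.
\end{align*}
The $a_i$ are orthonormal and $\|A_v\|=\|v\|$. By Cauchy--Schwarz, the absolute values of these numbers sum over $i$ to at most one. Each partial derivative of $F$ of order one to four involves at most two terms of its sum, so it is bounded on $[-1,1]^m$ by a universal constant. The chain rule now gives $\|\D^kf_a\|\le C_0$.

Fix $U$ with $t_m<1/2$. Let $w_i=U^\top a_i$ and
\begin{align*}
D_i=-\partial_iF=\psi(t_{i-1})+\psi'(t_i)(2+t_{i+1})\ge0,
\end{align*}
where the last term is absent for $i=m$. Define $M=\sum_{i=1}^mD_ie_iw_i^\top$ and $D=\sum_{i=1}^mD_ie_ie_i^\top$. Then $MM^\top=D^2$ and $\|M\|=O(1)$. By~\eqref{eq:tb}, for $v,v'\in e_0^\perp$,
\begin{align}\label{eq:hardhess}
g:=\grad f_a=\sum_iD_ib_ie_i=Me_0,\qquad \D^2f_a[v,v']=\inner{Mv}{v'}+\sum_{i,l}\partial_{il}F\;b_iv_i\,b_lv'_l.
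\end{align}

Suppose $U$ is a $(c,c)$-SOCP with $c\le1$. The last sum in~\eqref{eq:hardhess} is symmetric in $v,v'$, and $e_0^\top M=0$. Hence $M-M^\top=2\Omega+ge_0^\top-e_0g^\top$, which has norm at most $3c$. Let $M_+=(M+M^\top)/2$. Then $\|M_+^2-D^2\|=O(c)$. For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ \citep[Thm.~X.1.1]{bhatia1997}. So $|M_+|=(M_+^2)^{1/2}$ is within $O(\sqrt c)$ of $D$.

Let $j$ be the first index with $t_j<1/2$. Then $D_j\ge1$, and
\begin{align*}
\inner{(|M_+|-M_+)e_j}{e_j}\ge D_j(1-t_j)-O(\sqrt c)\ge\tfrac12-O(\sqrt c).
\end{align*}
For small $c$, it follows that $M_+$ has a unit eigenvector $z$ with eigenvalue $-\nu\le-1/5$. Put $v=-Mz/\nu$. This vector lies in $e_0^\perp$, and $\|v-z\|=O(c)$. Moreover, $b_iv_i=-g_i\inner{w_i}{z}/\nu$, so $\sum_i|b_iv_i|\le5c$. By~\eqref{eq:hardhess},
\begin{align*}
\D^2f_a[v,v]\le-\tfrac15+O(c).
\end{align*}
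This contradicts $\D^2f_a[v,v]\ge-c\|v\|^2$ when $c$ is a small enough universal constant $c_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hiding}]
By conditioning on its random seed, we may assume that the algorithm is deterministic. Let $k=\lfloor d/400\rfloor$. Count the output as a query, and add dummy queries so that there are $m$ blocks of $k$ queries.

Consider an auxiliary run in which the queries of block $i$ are answered using only the first $i$ terms of $F$. Let $\mathcal{G}$ be the event that, for all $i$, every query in block $i$ of this run has $t_l<1/4$ for all $l\ge i$. On $\mathcal{G}$, the omitted terms vanish near each query. The auxiliary run then coincides with the true run, and the output has $t_m<1/4$. It remains to bound the probability of $\mathcal{G}$.

We use concentration on the sphere: a $1$-Lipschitz function of a uniform unit vector in $\reals^n$ exceeds its mean by $s$ with probability at most $2e^{-c'ns^2}$, with $c'>0$ universal \citep[Thm.~5.1.4]{vershynin2018}. If $n\ge d/2$, the norm of the first $3k$ coordinates has mean at most $\sqrt{3k/n}\le1/8$. So it reaches $1/4$ with probability at most $2e^{-cd}$, with $c>0$ universal.

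First take $l=i$, and condition on $a_1,\ldots,a_{i-1}$. These vectors determine the auxiliary run before block $i$. The vector $a_i$ is uniform on the unit sphere of their orthogonal complement $V$, and $\dim V\ge d/2$. By~\eqref{eq:tb}, the answer to a query $(U,v)$ in block $i$ depends on $a_i$ only through its inner products with $Ue_0$, $Ue_i$ and $Uv$. Project these vectors onto $V$ and orthonormalize them as they arise, substituting a new orthogonal direction whenever one is dependent. This gives $3k$ adaptively chosen orthonormal directions. Given the coordinates of $a_i$ along the earlier directions, its remaining component is uniform on a sphere in their orthogonal complement in $V$. By induction, the $3k$ coordinates have the same joint law as $3k$ fixed coordinates. Their norm bounds $|t_i|$ throughout block $i$. Thus, $t_i$ reaches $1/4$ in that block with probability at most $2e^{-cd}$.

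Now take $l>i$, and condition on $a_1,\ldots,a_i$. The queries of block $i$ are then fixed, while $a_l$ is uniform on the unit sphere of a space of dimension at least $d/2$. The values of $t_l$ in this block involve at most $k$ fixed directions, so the same bound applies.

By a union bound, $\mathcal{G}$ fails with probability at most $2m^2e^{-cd}$. This is below $1/2$ for large $d$.
\end{proof}

\end{document}
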